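# A Short Proof of the Asymptotic Theory for Functional-Coefficient Panel Quantile Regression with Latent Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Chen, Li and Li (2023) study a functional-coefficient quantile regression for dependent panels. Their theory states that clustering recovers the latent groups and that the post-grouping local linear estimator is asymptotically normal. This paper gives a short, self-contained proof. One deterministic inequality compares both the subject-specific and the pooled estimators with least squares solutions. It replaces two separate Bahadur representations and needs no consistency result or convergence rate for the estimated individual effects. The original mixing, moment, bandwidth and panel-size conditions are kept, including their logarithmic factors. The printed normality statement needs three corrections, and examples show that it is false without each of them.

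## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) is commonly applied to panels by giving each subject its own intercept (Koenker, 2004). The asymptotic analysis is delicate because the loss is not smooth and the number of intercepts diverges. Kato, Galvao and Montes-Rojas (2012) first prove that all the parameters are estimated consistently, then expand the estimating equations and improve the rates in stages. Galvao, Gu and Volgushev (2020) sharpen this approach, and Chen (2021) adapts it to local linear smoothing.

Functional coefficients allow the slopes to change with an index variable (e.g., Cai and Xu, 2008). Latent groups allow them to differ across subjects while still permitting pooling, as in Vogt and Linton (2017, 2020) and Chen (2019) for mean regression. Yang, Chen, Li and Li (2023), henceforth YCLL, combine these features under temporal and cross-sectional dependence. Their proof has eight lemmas. It derives a uniform Bahadur representation for the preliminary estimators, proves consistency of the pooled slopes and of all the individual effects, and then obtains a second representation in six further steps. We know of no other proof of their results.

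For linear panel models, Chiang and Wu (2026), Arellano, Higgins and Weidner (2026) and Chiang, Galvao, Wei and Wu (2026) use convexity arguments and allow many more subjects. They rely on independence across subjects, which is not available here. Chiang, Galvao and Wei (2026) allow common shocks in the linear model, with a root-$T$ limit.

In this paper, we compare each subject's objective function with a quadratic and measure the error by the *Lipschitz constant* of the difference. A few lines of convexity show that at least one subject's fitted parameter is close to its least squares counterpart. One subject is enough, because the slope is common to the group. The same inequality, applied to a group of size one, handles the preliminary estimators. We never expand an estimating equation at the estimator, count zero residuals or iterate rates. Apart from textbook facts, we use only a covariance inequality and a Bernstein inequality for real-valued mixing sequences.

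The ingredients have earlier sources. Localising a minimiser by convexity follows Pollard (1991) and Hjort and Pollard (1993). Bounding its displacement by the Lipschitz constant of a perturbation is standard in optimisation (Bonnans and Shapiro, 2000, Section 4.4). Passing from a grid to all subgradients by convexity is in the spirit of Niemiro (1992). Dyadic chaining and blocking are classical, and the step from distances to clusters follows Chen (2019) and YCLL. Our contribution is the many-subject inequality in Lemma A.1 and the short route that it opens.

The two consistency theorems are proved as YCLL state them. Their normality theorem, as printed in the arXiv version of March 2023, omits a density factor, a bias remainder and a smoothness condition used in its proof. We prove it with these restored; see Remark 4.3.

Sections 2 and 3 recall the model and the estimators. Section 4 states the assumptions and theorems, Section 5 gives the examples, and Section 6 concludes. Appendices A and B contain the complete proofs.

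## 2 Model structure

We observe $(Y_{it},X_{it},Z_t)$ for $i=1,\dots,N$ and $t=1,\dots,T$, with $X_{it}\in\mathbb R^d$ and $Z_t\in[0,1]$. At a fixed level $\tau\in(0,1)$,
$$
Y_{it}=X_{it}^\top\beta_i(Z_t)+\alpha_i+e_{it},\qquad \mathsf P(e_{it}\le0\mid X_{it},Z_t)=\tau, \tag{2.1}
$$
where the $\alpha_i$ are treated as fixed parameters. The subjects are partitioned into unknown groups $\mathcal G_1,\dots,\mathcal G_{R_0}$ of sizes $N_1,\dots,N_{R_0}$, and $\beta_i=\gamma_j$ for $i\in\mathcal G_j$. All limits are taken as $T\to\infty$, with $N$ allowed to depend on $T$.

## 3 Estimation methodology

The estimators are those of YCLL. When a minimiser is not unique, any measurable choice is allowed.

### 3.1 Preliminary estimation and clustering

Let $\rho_\tau(x)=x[\tau-I(x\le0)]$, and let $K$ be a kernel. The estimate $\widehat\beta_i(z)$ is the $b_1$-component of a minimiser of
$$
\sum_{t=1}^T\rho_\tau\big(Y_{it}-a_1-X_{it}^\top b_1-(Z_t-z)(a_2+X_{it}^\top b_2)\big)K\Big(\frac{Z_t-z}{h}\Big). \tag{3.1}
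$$
Put $\|g\|_{(T)}=T^{-1}\sum_t\|g(Z_t)\|$ and $\widehat\Delta(i,k)=\|\widehat\beta_i-\widehat\beta_k\|_{(T)}$. Starting from singletons, the algorithm repeatedly merges the two nearest clusters. The distance between two clusters is the largest $\widehat\Delta$-distance between their members.

### 3.2 The group number

At the stage with $R$ clusters, let $\widehat\beta_{\mathcal C}$ be the average of the $\widehat\beta_i$ in cluster $\mathcal C$, and define
$$
\mathsf D(R)=\frac1R\sum_{\mathcal C}\frac1{|\mathcal C|}\sum_{i\in\mathcal C}\|\widehat\beta_i-\widehat\beta_{\mathcal C}\|_{(T)},\qquad 
\widehat R=\arg\min_{1\le R\le\overline R}\frac{\mathsf D(R)}{\mathsf D(R-1)},
$$
where $\overline R>R_0$. Values of $\mathsf D$ below a threshold $\omega_{NT}$ are set to zero, and both $0/0$ and $\mathsf D(1)/\mathsf D(0)$ are read as one. The clusters at stage $\widehat R$ are denoted by $\widetilde{\mathcal G}_j$.

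### 3.3 Post-grouping estimation

Sum (3.1) over $i\in\widetilde{\mathcal G}_j$, using a bandwidth $h_1$, common $(b_1,b_2)$ and subject-specific $(a_1,a_2)$. The $b_1$-component of a minimiser is $\widetilde\gamma_j(z)$.

## 4 Main asymptotic theory

### 4.1 Technical assumptions

Let $f$ be the density of $Z_t$ and $f_{ie}(\cdot\mid x,z)$ the conditional density of $e_{it}$. Define
$$
\Omega_i(z)=f(z)\,\mathsf E\Big[f_{ie}(0\mid X_{it},Z_t)\binom1{X_{it}}(1,X_{it}^\top)\,\Big|\,Z_t=z\Big]
=\begin{pmatrix}\omega_i^\alpha(z)&\Omega_i^{\alpha\gamma}(z)\\ \Omega_i^{\gamma\alpha}(z)&\Omega_i^\gamma(z)\end{pmatrix}.
$$
All bounds below are uniform in the indices, the sample sizes and the conditioning values.

**Assumption 1.** Each process $\{(Y_{it},X_{it},Z_t)\}_t$ is stationary, with strong mixing coefficients at most $C\rho^s$ at lag $s$, where $0<\rho<1$.

**Assumption 2.** (i) The value $f_{ie}(0\mid x,z)$ and the derivative of $f_{ie}(\cdot\mid x,z)$ are bounded. (ii) On $[0,1]$, $f$ is continuously differentiable and positive.

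**Assumption 3.** (i) Each $\Omega_i$ is continuous, and its eigenvalues lie between two positive constants. For some $\kappa>4$ and $\epsilon>0$, $\mathsf E[\|X_{it}\|^{\kappa+\epsilon}\mid Z_t]\le C$. (ii) Each $\beta_i$ has bounded and continuous first and second derivatives.

**Assumption 4.** (i) $K$ is a symmetric Lipschitz density supported on $[-1,1]$. (ii) The bandwidth obeys
$$
h^5=o\Big(\frac{\log(N\vee T)}T\Big),\qquad \frac{Th}{(NT)^{4/\kappa}\log^5(N\vee T)}\to\infty, \tag{4.1}
$$
and $\xi_{NT}:=[\log(N\vee T)/(Th)]^{1/2}=o(\zeta_{NT})$, where $\zeta_{NT}=\min_{j\ne k}\int\|\gamma_j-\gamma_k\|f$.

**Assumption 5.** (i) $R_0$ is fixed, and $0<\underline c_g\le N_j/N\le\overline c_g<1$. (ii) In any union of two or more groups, with size-weighted mean coefficient $\overline\gamma$, some member group has $\int\|\overline\gamma-\gamma_j\|f>c_*>0$. (iii) $\omega_{NT}\to0$ and $\xi_{NT}=o(\omega_{NT})$.

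**Remark 4.1.** These are YCLL's Assumptions 1–5, with their geometric mixing rate used only as an upper bound. They involve no joint densities and do not restrict the cross-sectional dependence.

Next, put
$$
b_{it}(z)=X_{it}^\top[\beta_i(Z_t)-\beta_i(z)-\beta_i'(z)(Z_t-z)],\qquad \eta_{it}(z)=\tau-I(e_{it}\le-b_{it}(z)).
$$
For a fixed group $j$ and point $z\in(0,1)$, define
$$
\Omega=\frac1{N_j}\sum_{i\in\mathcal G_j}\Big[\Omega_i^\gamma(z)-\frac{\Omega_i^{\gamma\alpha}(z)\Omega_i^{\alpha\gamma}(z)}{\omega_i^\alpha(z)}\Big],\qquad
\Gamma_t=\sum_{i\in\mathcal G_j}\eta_{it}(z)\Big[X_{it}-\frac{\Omega_i^{\gamma\alpha}(z)}{\omega_i^\alpha(z)}\Big].
$$

**Assumption 6.** (i) Assumption 1 holds for the joint process of all subjects. (ii) The bandwidth $h_1$ obeys (4.1), and $N_j=o\big((Th_1)^{1/2}/(\log T)^{3/2}\big)$.

**Assumption 7.** (i) The pairs $(Z_t,Z_s)$, $t\ne s$, have bounded densities. (ii) For some $\iota>4$, $\mathsf E\|\Gamma_t-\mathsf E[\Gamma_t\mid Z_t]\|^\iota=O(N_j^{\iota/2})$. (iii) $N_j^{-1}\mathsf{Var}(\Gamma_t\mid Z_t=u)\to\Lambda$ uniformly over $|u-z|\le h_1$.

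**Remark 4.2.** We drop YCLL's eigenvalue condition on $\Omega$, which follows from Assumption 3(i), and their moment condition on $\sum_i\eta_{it}$. They centre $\Gamma_t$ at $\mathsf E\Gamma_t$, and their version of 7(ii) implies ours by the conditional Jensen inequality.

Their 7(iii) conditions on the null event $Z_t=z$, so it has to be read locally, as above. Taken literally, its centring would also add $N_j^{-1}\mathsf E\Gamma_t\,\mathsf E\Gamma_t^\top$ to the conditional variance. This term depends on $\gamma_j$ far from $z$ and cannot enter the limit law. The two centrings agree when it tends to zero.

### 4.2 Asymptotic properties

**Theorem 4.1.** *Under Assumptions 1–4, with probability tending to one, the clusters at stage $R_0$ are $\mathcal G_1,\dots,\mathcal G_{R_0}$.*

**Theorem 4.2.** *Under Assumptions 1–5, $\mathsf P(\widehat R=R_0)\to1$. Hence, after relabelling, $\mathsf P(\widetilde{\mathcal G}_j=\mathcal G_j\text{ for all }j)\to1$.*

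Let $\mu_2=\int v^2K(v)\,dv$ and $\nu_0=\int K^2$, and define
$$
B_j^*(z)=\int K(v)[\gamma_j(z+h_1v)-\gamma_j(z)]\,dv,\qquad
\varpi=\max_{i\in\mathcal G_j}\sup_{|u-z|\le h_1}\|\Omega_i(u)-\Omega_i(z)\|.
$$

**Theorem 4.3.** *Let Assumptions 1–7 hold, and suppose that*
$$
\varpi^2N_j\log T\to0, \tag{4.2}
$$
*which is automatic if the $\Omega_i$ are uniformly Lipschitz. Then*
$$
\sqrt{N_jTh_1}\,\big[\widetilde\gamma_j(z)-\gamma_j(z)-B_j^*(z)\big]\xrightarrow{d}\mathsf N\big(0,\ f(z)\nu_0\,\Omega^{-1}\Lambda\Omega^{-1}\big). \tag{4.3}
$$

**Remark 4.3.** This differs from YCLL's printed Theorem 4.3 in three ways.

(i) Their variance lacks the factor $f(z)$.

(ii) They centre at $B_j(z)=\frac12h_1^2\mu_2\gamma_j''(z)$. For fixed $\gamma_j$ we have $B_j^*=B_j+o(h_1^2)$, and this remainder also appears in their equation (A.13). By (4.3), their centring is valid exactly when $\sqrt{N_jTh_1}(B_j^*-B_j)\to0$. This holds for fixed $\gamma_j$ if $N_jTh_1^5=O(1)$. It holds for every admissible bandwidth if $\gamma_j''$ is Lipschitz, since Assumption 6(ii) gives $N_jTh_1^7\to0$.

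(iii) They do not list (4.2). However, Step 1 in the proof of their Lemma A.3 replaces kernel averages of $\Omega_i$ by $\Omega_i(z)$ with error $O(h_1)$, which is a Lipschitz-type requirement. Our expansion (A.7) does not need (4.2), but the limit law can fail without it.

## 5 Examples

The following examples satisfy Assumptions 1–7, both in the form above and with YCLL's centring and extra conditions. Take $d=1$, $\tau=1/2$, $h=h_1=T^{-1/5}$ and observations independent over $t$. There are two groups, each of even size $n\asymp T^{1/5}$, with $\mathcal G_1=\{1,\dots,n\}$ and $\gamma_2=\gamma_1+1$. The $X_{it}$ are random signs. They, the $Z_t$ and the normal variables below are mutually independent. Write $\phi_0=(2\pi)^{-1/2}$.

**Example 5.1 (the variance).** Let $\gamma_1=0$ and $e_{it}\sim\mathsf N(0,1)$. Then $\Omega=f(z)\phi_0$ and $\Lambda=1/4$. The limiting variance is $\nu_0/[4f(z)\phi_0^2]$, whereas the printed formula gives $\nu_0/[4f(z)^2\phi_0^2]$.

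**Example 5.2 (the centring).** Keep these errors. Since $\zeta_{NT}$ may tend to zero, the framework allows coefficients that vary with $T$. Take $\gamma_1(u)=h^{9/4}\chi((u-z)/h)$, where $\chi$ is smooth, compactly supported and zero near the origin, with $\int K\chi>0$. Then $B_1(z)=0$, but $\sqrt{nTh}\,B_1^*(z)\asymp T^{1/20}$.

**Example 5.3 (continuity of $\Omega_i$ is not enough).** Let $f=1$, $\gamma_1=0$, $s_i=(-1)^i$ and $w(u)=\frac12|u-z|^a$ with $a>0$. Put
$$
e_{it}=\frac{s_i\varepsilon_t}{1+s_iw(Z_t)X_{it}},\quad\varepsilon_t\sim\mathsf N(0,1),\qquad\text{so that}\qquad
\Omega_i(u)=\phi_0\begin{pmatrix}1&s_iw(u)\\ s_iw(u)&1\end{pmatrix}.
$$
Here $\eta_{it}=\frac12s_i\operatorname{sgn}\varepsilon_t$. Thus $\sum_{i\le n}\eta_{it}=0$, and $2\Gamma_t$ is a sum of $n$ independent signs that is independent of $Z_t$. So Assumption 7 holds.

Let $\overline w=\int K(v)w(z+hv)\,dv$. As $w$ is symmetric about $z$, the matrices $H_{iz}$ of Appendix A are block diagonal, and (A.6)–(A.7) give
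$$
\sqrt{nTh}\,\widetilde\gamma_1(z)=O_P(1)-\frac{\sqrt n\,\overline w}{2\phi_0(1-\overline w^2)}\cdot\frac1{\sqrt{Th}}\sum_tK\Big(\frac{Z_t-z}h\Big)\operatorname{sgn}\varepsilon_t .
$$
The last normalised sum tends to $\mathsf N(0,\nu_0)$, and $\sqrt n\,\overline w\asymp T^{(1-2a)/10}$. For $a<1/2$, no non-random centring gives a limit law. For $a>1/2$, condition (4.2) holds.

## 6 Conclusion

Group recovery and post-grouping normality both follow from one comparison between a convex objective function and a quadratic. The individual effects have to be solved for only in the quadratic problem, where they are explicit. Restrictions on cross-sectional dependence enter only in the final central limit theorem.

## Appendix A: Proofs of the main theorems

Throughout, $T$ is large and $C$ is a generic constant. Put
$$
m=Th,\quad L=\log T,\quad \xi=(L/m)^{1/2},\quad \ell=\lceil L/\log(1/\rho)\rceil,\quad A=(NT)^{1/(\kappa+\epsilon/2)}.
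$$
The two conditions in (4.1) give $(NT)^{20/\kappa}\le T^4$. Hence $N\le T^\kappa$ and $\xi\asymp\xi_{NT}$. They also give $A\le m^{\kappa/(4\kappa+2\epsilon)}$ and
$$
T^{-1}\le h\le T^{-1/6},\qquad h^2=o(\xi),\qquad m\ge T^{4/\kappa},\qquad AL^5=o(m^{1/4}). \tag{A.1}
$$

Let $v_t=(Z_t-z)/h$ and $W_{it}=(1,v_t)^\top\otimes(1,X_{it}^\top)^\top\in\mathbb R^p$, where $p=2d+2$. We write $b_{it}$ and $\eta_{it}$ without the argument $z$. The window $|v_t|\le1$ has probability at most $Ch$, and on it $\|W_{it}\|\le C(1+\|X_{it}\|)$ and $|b_{it}|\le Ch^2\|X_{it}\|$.

Markov's inequality gives $\mathsf P(\max_{i,t}\|X_{it}\|>A)\to0$. We may therefore replace the kernel weights by $k_{it}=K(v_t)I(\|X_{it}\|\le A)$. Use the coordinates
$$
\theta=\big(a_1-\alpha_i,\ b_1-\beta_i(z),\ ha_2,\ h[b_2-\beta_i'(z)]\big).
$$
Minimising (3.1) then amounts to minimising the convex function
$$
Q_{iz}(\theta)=\frac1m\sum_tk_{it}\big[\rho_\tau(e_{it}+b_{it}-W_{it}^\top\theta)-\rho_\tau(e_{it})\big].
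$$
We compare it with $q_{iz}(\theta)=\frac12\theta^\top H_{iz}\theta-S_{iz}^\top\theta$, where
$$
S_{iz}=\frac1m\sum_tk_{it}\eta_{it}W_{it},\qquad
H_{iz}=\int_{z+hv\in[0,1]}K(v)\begin{pmatrix}1&v\\v&v^2\end{pmatrix}\otimes\Omega_i(z+hv)\,dv .
$$
The range of integration contains $[0,1]$ or $[-1,0]$. So the eigenvalues of every $H_{iz}$ lie in a fixed interval $[\lambda,C]$ with $\lambda>0$.

We quote two inequalities for a process with mixing coefficients at most $C\rho^s$. If $U$ depends on times up to $t$ and $U'$ on times from $t+s$ onwards, then (Davydov, 1968)
$$
|\mathsf{Cov}(U,U')|\le C\rho^{s(1-2/a)}\|U\|_{L^a}\|U'\|_{L^a},\qquad 2<a\le\infty. \tag{A.2}
$$
If $g_t$ is such a process, real, stationary, centred and bounded by $\overline g$, then (Merlevède, Peligrad and Rio, 2009, Theorem 2)
$$
\mathsf P\Big(\Big|\sum_{t=1}^Tg_t\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{T\sum_{s\ge0}|\mathsf{Cov}(g_0,g_s)|+\overline g^2+x\overline gL^2}\Big), \tag{A.3}
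$$
where $c>0$ depends only on the mixing bound.

The next four lemmas are proved in Appendix B. The first is deterministic. The others use Assumptions 1–3, 4(i) and (4.1).

**Lemma A.1.** *For $i=1,\dots,n$, let $Q_i$ be convex on $\mathbb R^p$ and let $q_i$ be quadratic with Hessian at least $\lambda I$. Let $(\widehat\theta_i)$ and $(\theta_i^*)$ minimise $\sum_iQ_i(\theta_i)$ and $\sum_iq_i(\theta_i)$ over the same linear subspace of $(\mathbb R^p)^n$. Suppose that $Q_i-q_i$ is $\delta_i$-Lipschitz on the ball of radius $r$ about $\theta_i^*$, with $\delta_i<\lambda r/2$ for every $i$. Then*
$$
\min_i\|\widehat\theta_i-\theta_i^*\|\le\frac2\lambda\Big(\frac1n\sum_i\delta_i^2\Big)^{1/2}.
$$

**Lemma A.2.** *Consider $M$ real sequences $g_t=g(Y_{it},X_{it},Z_t)$, where $i$ may depend on $g$. If each satisfies $|g_t|\le\overline g$ and $\sum_{s=0}^\ell|\mathsf{Cov}(g_0,g_s)|\le\sigma^2$, then*
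$$
\Big\|\max_g\Big|\sum_t(g_t-\mathsf Eg_t)\Big|\Big\|_{L^2}\le C\big(\sigma\sqrt{T\log 2M}+\overline gL^2\log 2M\big).
$$

Below, $\mathcal I$ is any non-random set of at most $T^{\kappa+7}$ pairs $(i,z)$, and $\bar z$ denotes $z$ rounded down to a multiple of $T^{-6}$.

**Lemma A.3.** *Let $\xi\le r\le\xi^{2/3}$. There are random variables $\delta_{iz}$ such that $Q_{iz'}-q_{iz}$ is $\delta_{iz}$-Lipschitz on $\{\|\theta\|\le2r\}$ whenever $|z'-z|\le T^{-6}$, and such that, for every $\mathcal I$,*
$$
\mathsf E\max_{\mathcal I}\delta_{iz}^2\le Cr\xi^2\log(2|\mathcal I|).
$$

**Lemma A.4.** *There is a non-random function $V$ with $1\le V\le CL$ and $\mathsf EV(\bar Z_t)\le C$ such that $\max_{\mathcal I}\|S_{iz}\|/V(z)=O_P(\xi)$. Under Assumption 7(i), $V\le C$.*

**Proof of Theorem 4.1.** Take $r=\xi^{2/3}$, and let $\mathcal I$ consist of all pairs $(i,\bar z)$. By Lemmas A.3 and A.4,
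$$
\max_{\mathcal I}\delta_{iz}=o_P(\xi),\qquad \max_{\mathcal I}\|H_{iz}^{-1}S_{iz}\|=O_P(\xi L)=o_P(r).
$$
So, with probability tending to one, Lemma A.1 with $n=1$ applies to every pair $(Q_{iz},q_{i\bar z})$. It gives, uniformly in $i$ and $z$,
$$
\|\widehat\beta_i(z)-\beta_i(z)\|\le(\|S_{i\bar z}\|+2\delta_{i\bar z})/\lambda=O_P(\xi)V(\bar z).
$$

Let $\Delta(i,k)=\int\|\beta_i-\beta_k\|f$. The centred variables $\|\beta_i(Z_t)-\beta_k(Z_t)\|-\Delta(i,k)$ are bounded by Assumption 3(ii). By (A.2) and Lemma A.2, their time averages are uniformly $O_P(\sqrt{L/T})$. Since $\mathsf EV(\bar Z_t)\le C$, we obtain
$$
\max_i\|\widehat\beta_i-\beta_i\|_{(T)}=O_P(\xi),\qquad\max_{i,k}|\widehat\Delta(i,k)-\Delta(i,k)|=O_P(\xi). \tag{A.4}
$$

As $\xi=o(\zeta_{NT})$, with probability tending to one every within-group distance is smaller than every between-group distance. Suppose that each cluster lies inside a group and that more than $R_0$ clusters remain. Then two clusters lie in the same group, so the next merger is within a group. By induction, stage $R_0$ is the true partition. ∎

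**Proof of Theorem 4.2.** All statements here hold with probability tending to one. For $R\ge R_0$, each cluster lies inside a group. Hence $\mathsf D(R)\le2\max_i\|\widehat\beta_i-\beta_i\|_{(T)}<\omega_{NT}$, and $\mathsf D(R)$ is set to zero.

For $R<R_0$, some cluster $\mathcal C$ is a union of several groups. By Assumption 5(ii) and convexity of the norm, two of them are at $\Delta$-distance above $c_*$. By (A.4), all $\widehat\Delta$-distances between these two groups exceed $c_*/2$. So every member of one of them is farther than $c_*/4$ from $\widehat\beta_{\mathcal C}$, and $\mathsf D(R)\ge\underline c_gc_*/(4R_0)>\omega_{NT}$.

Assumption 5(i) gives $R_0\ge2$. The ratio is therefore zero at $R_0$ and positive elsewhere. ∎

**Proof of Theorem 4.3.** By Theorem 4.2, it suffices to study the estimator computed from the true group $\mathcal G_j$. Use the notation above with $h=h_1$, put $n=N_j$, and drop the subscript $z$. Assumption 6(ii) says that $nL\xi\to0$. As $h^2=o(\xi)$, it follows that $\varpi=O(h)$ implies (4.2). Together, Assumption 6(ii) and (4.2) give
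$$
\xi^{3/2}+\varpi\xi=o\big((nm)^{-1/2}\big). \tag{A.5}
$$

*Step 1: Linearisation.* Split $\theta_i$ into its two intercept coordinates $a_i$ and its $2d$ slope coordinates. The estimator minimises $\sum_iQ_i(\theta_i)$ over the subspace where the slope coordinates have a common value $g$. With $P_i=H_i^{ga}(H_i^{aa})^{-1}$, the minimiser of $\sum_iq_i(\theta_i)$ on this subspace is
$$
g^*=\Big[\sum_i(H_i^{gg}-P_iH_i^{ag})\Big]^{-1}\sum_i(S_i^g-P_iS_i^a),\qquad a_i^*=(H_i^{aa})^{-1}(S_i^a-H_i^{ag}g^*). \tag{A.6}
$$
Each Schur complement here is at least $\lambda I$. Thus $\max_i\|\theta_i^*\|\le C\max_i\|S_i\|=O_P(\xi)$ by Lemma A.4.

Take $r=M\xi$ with $M\ge1$ fixed. Lemma A.3 gives $\max_i\delta_i=o_P(\xi)$ and, applied to singletons, $\mathsf E\delta_i^2\le CM\xi^3$. For large $M$, Lemma A.1 therefore applies with probability arbitrarily close to one. Since $\|\widehat g-g^*\|\le\|\widehat\theta_i-\theta_i^*\|$ for *every* $i$, it yields
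$$
\widehat g=g^*+O_P(\xi^{3/2}). \tag{A.7}
$$

As $z$ is interior, $H_i=\operatorname{diag}(1,\mu_2)\otimes\Omega_i(z)+O(\varpi)$. Substituting these block diagonal matrices in (A.6) changes $g^*$ by at most $C\varpi\max_i\|S_i\|=O_P(\varpi\xi)$. Taking the first $d$ coordinates, removing the truncation and using (A.5), we get
$$
\widetilde\gamma_j(z)-\gamma_j(z)=\Omega^{-1}\frac1{nm}\sum_tK(v_t)\Gamma_t+o_P\big((nm)^{-1/2}\big). \tag{A.8}
$$

*Step 2: The mean.* Let $\psi(u)=\gamma_j(u)-\gamma_j(z)-\gamma_j'(z)(u-z)$, so that $b_{it}=X_{it}^\top\psi(Z_t)$. We have $\mathsf E[\eta_{it}\mid X_{it},Z_t]=f_{ie}(0\mid X_{it},Z_t)b_{it}+O(b_{it}^2)$. Hence, for $|u-z|\le h$,
$$
f(u)\,\mathsf E[\Gamma_t\mid Z_t=u]=n\big[\Omega\psi(u)+O(\varpi h^2+h^4)\big]. \tag{A.9}
$$
By symmetry of $K$, $\int K(v)\psi(z+hv)\,dv=B_j^*(z)$. By (A.5), the leading term of (A.8) thus has mean $B_j^*(z)+o((nm)^{-1/2})$.

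*Step 3: The fluctuation.* Fix $c\in\mathbb R^d$, and put $U_t=n^{-1/2}K(v_t)c^\top\Gamma_t$ and $\sigma^2=f(z)\nu_0c^\top\Lambda c$. The conditional mean in (A.9) is $O(nh^2)=o(\sqrt n)$. So Assumptions 7(ii), 7(iii) and 3(i) give, respectively,
$$
\|U_t\|_{L^\iota}\le C,\qquad \mathsf{Var}\,U_t=h(\sigma^2+o(1)),\qquad\mathsf E|U_t|^\kappa\le Chn^{\kappa/2}.
$$
Also $\mathsf EU_t=o(h)$, and $\mathsf P(U_0U_s\ne0)\le Ch^2$ for $s\ge1$. Hölder's inequality and (A.2) then give
$$
\sum_{s\ge1}|\mathsf{Cov}(U_0,U_s)|\le C\sum_{s\ge1}\min(h^{2-4/\iota},\rho^{s/2})\le CLh^{2-4/\iota}=o(h).
$$
Therefore, uniformly over sets $\mathcal T\subset\{1,\dots,T\}$,
$$
\mathsf{Var}\Big(m^{-1/2}\sum_{t\in\mathcal T}U_t\Big)=\frac{|\mathcal T|}T(\sigma^2+o(1)). \tag{A.10}
$$

Cut $m^{-1/2}\sum_t(U_t-\mathsf EU_t)$ into blocks of length $\ell^2$ separated by gaps of length $\ell$. By (A.10), the gaps and the incomplete last block contribute $o_P(1)$, and the block variances sum to $\sigma^2+o(1)$. By repeated use of (A.2) with $a=\infty$, making the blocks independent changes the characteristic function by at most $C(T/\ell^2)\rho^\ell\to0$. Since $n\le\sqrt m$, the $\kappa$-th absolute moments of the blocks sum to at most
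$$
CT\ell^{2\kappa}h(n/m)^{\kappa/2}\le C\ell^{2\kappa}m^{1-\kappa/4}\to0.
$$
Lyapunov's theorem gives the limit $\mathsf N(0,\sigma^2)$; if $\sigma=0$, (A.10) suffices. The Cramér–Wold device, Step 2 and (A.8) now prove (4.3). ∎

## Appendix B: Proofs of the lemmas

**Proof of Lemma A.1.** Define the convex functions
$$
\varphi_i(w)=Q_i(\theta_i^*+w)-Q_i(\theta_i^*)-\nabla q_i(\theta_i^*)^\top w .
$$
For $\|w\|\le r$, we have $\varphi_i(w)\ge\frac\lambda2\|w\|^2-\delta_i\|w\|$. So $\varphi_i$ vanishes at the origin and is positive on the sphere $\|w\|=r$. By convexity, it increases along each ray beyond that sphere.

Put $w_i=\widehat\theta_i-\theta_i^*$ and $x_i=\min(\|w_i\|,r)$. Optimality of $(\theta_i^*)$ gives $\sum_i\nabla q_i(\theta_i^*)^\top w_i=0$. Optimality of $(\widehat\theta_i)$ then gives
$$
0\ge\sum_i\varphi_i(w_i)\ge\frac\lambda2\sum_ix_i^2-\sum_i\delta_ix_i .
$$
By the Cauchy–Schwarz inequality,
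$$
\min_ix_i\le\Big(\frac1n\sum_ix_i^2\Big)^{1/2}\le\frac2\lambda\Big(\frac1n\sum_i\delta_i^2\Big)^{1/2}<r.
$$
Hence $\min_ix_i=\min_i\|w_i\|$, and the claim follows. ∎

**Proof of Lemma A.2.** By (A.2), the absolute covariances at lags above $\ell$ sum to at most $C\overline g^2/T$. So, for $y\ge1/2$, (A.3) shows that each centred sum exceeds $C(\sigma\sqrt{Ty}+\overline gL^2y)$ in absolute value with probability at most $2e^{-y}$. Take $y=u\log2M$ with $u\ge1$. By the union bound, the maximum exceeds $Cu(\sigma\sqrt{T\log2M}+\overline gL^2\log2M)$ with probability at most $2^{1-u}$. Integrating this tail proves the lemma. ∎

**Proof of Lemma A.3.** A subgradient of $Q_{iz}$ at $\theta$ is
$$
G_{iz}(\theta)=\frac1m\sum_tk_{it}W_{it}\big[I(e_{it}\le W_{it}^\top\theta-b_{it})-\tau\big].
$$
As $G_{iz}(0)=-S_{iz}$, its error is
$$
F_{iz}(\theta):=G_{iz}(\theta)-\nabla q_{iz}(\theta)=G_{iz}(\theta)-G_{iz}(0)-H_{iz}\theta .
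$$

*Step 1: The mean.* Note that $H_{iz}=h^{-1}\mathsf E[K(v_t)f_{ie}(0\mid X_{it},Z_t)W_{it}W_{it}^\top]$. Expanding the conditional distribution function of $e_{it}$ at zero gives, for $\|\theta\|\le3r$,
$$
\|\mathsf EF_{iz}(\theta)\|\le Cr(r+h^2+A^{2-\kappa-\epsilon})\le Cr^2\le C\xi\sqrt r. \tag{B.1}
$$
The term $A^{2-\kappa-\epsilon}\le T^{-1/2}\le r$ accounts for the truncation.

*Step 2: A grid.* Let $\mathcal D_l$ be the set of points of $2^{2-l}r\mathbb Z^p$ with norm at most $3r$. Then $\mathcal D_0=\{0\}$ and $|\mathcal D_l|\le C2^{lp}$. Rounding coordinates towards zero links each point of $\mathcal D_l$ to a point of $\mathcal D_{l-1}$ within distance $C2^{-l}r$. Choose $J\le CL$ so that every point of the ball $\|\theta\|\le3r$ is within $1/T$ of $\mathcal D_J$.

Along a link at level $l$, each coordinate of the increment of $mG_{iz}$ is a sum $\sum_tg_t$ with $|g_t|\le CA$. A density with a bounded derivative is bounded, so $\mathsf Eg_t^2\le Ch2^{-l}r$. By the Cauchy–Schwarz inequality, Lemma A.2 applies with $\sigma^2=CLh2^{-l}r$. Moreover $\log2M\le Cly$, where $y=\log(2|\mathcal I|)\le CL$. Summing over the levels and using (A.1),
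$$
\Big\|\max_{\mathcal I}\max_{\mathcal D_J}\|F_{iz}-\mathsf EF_{iz}\|\Big\|_{L^2}
\le\frac Cm\sum_{l=1}^J\Big(\sqrt{mL2^{-l}r\,ly}+AL^2ly\Big)
\le C\xi\sqrt{ry}+\frac{CAL^5}m\le C\xi\sqrt{ry}. \tag{B.2}
$$

*Step 3: Off the grid.* Let $\|\theta\|\le1$. As functions of $z$, the weight $k_{it}$ is bounded by $C$ and is $(C/h)$-Lipschitz. When $\|X_{it}\|\le A$, the bracket in $Q_{iz}$ is bounded by $CA/h$ and is $(CA/h)$-Lipschitz. For $|z'-z|\le T^{-6}$, it follows that
$$
|Q_{iz'}(\theta)-Q_{iz}(\theta)|\le CAh^{-3}T^{-6}\le CT^{-2}.
$$

Now let $\|\theta\|\le2r$, and suppose that $w=G_{iz'}(\theta)-\nabla q_{iz}(\theta)$ is not zero. Choose $\theta+u\in\mathcal D_J$ within $1/T$ of $\theta+2w/(T\|w\|)$. Then $\|u\|\le3/T$ and $w^\top u\ge\|w\|/T$. Convexity of $Q_{iz'}$ and of $Q_{iz}$ gives
$$
G_{iz'}(\theta)^\top u\le Q_{iz'}(\theta+u)-Q_{iz'}(\theta)\le G_{iz}(\theta+u)^\top u+CT^{-2}.
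$$
Subtracting $\nabla q_{iz}(\theta)^\top u$ yields $\|w\|/T\le F_{iz}(\theta+u)^\top u+u^\top H_{iz}u+CT^{-2}$. Therefore
$$
\|w\|\le\delta_{iz}:=3\max_{\mathcal D_J}\|F_{iz}\|+C/T .
$$
Integrating along segments shows that $Q_{iz'}-q_{iz}$ is $\delta_{iz}$-Lipschitz on the ball of radius $2r$. The moment bound follows from (B.1), (B.2) and $1/T\le\xi\sqrt r$. ∎

**Proof of Lemma A.4.** Define
$$
\pi_s(z)=h^{-1}\mathsf P(|Z_0-z|\le h,\ |Z_s-z|\le h),\qquad V(z)=1+\sum_{s=1}^\ell\pi_s(z)^{1/2}.
$$
Since $\pi_s\le C$, we have $V\le CL$. Under Assumption 7(i), $\pi_s\le Ch$ and so $V\le C$.

Let $g_t$ be a coordinate of $k_{it}\eta_{it}W_{it}$. Then $|g_t|\le CA$, $|\mathsf Eg_t|\le Ch^3$ and $\mathsf E(g_t^2+g_t^4)\le Ch$. Hölder's inequality gives $|\mathsf Eg_0g_s|\le Ch\,\pi_s(z)^{1/2}$. Thus Lemma A.2 applies to the sequences $g_t/V(z)$ with $\sigma^2=Ch$, and
$$
\max_{\mathcal I}\|S_{iz}\|/V(z)=O_P(h^2+\xi+AL^3/m)=O_P(\xi).
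$$

It remains to bound the mean of $V$. By Fubini's theorem, $\int_0^1\pi_s(\bar z)\,dz\le3\mathsf P(|Z_0-Z_s|\le2h)$. Cover $[0,1]$ by at most $C/x$ consecutive intervals of length $x=2h+\rho^{s/2}$. The last event puts $Z_0$ and $Z_s$ in equal or adjacent intervals. By mixing, each such pair of intervals has probability at most $C(x^2+\rho^s)\le Cx^2$. So the integral is at most $Cx$. As $f$ is bounded, Jensen's inequality gives
$$
\mathsf EV(\bar Z_t)\le1+C\sum_{s=1}^\ell(h^{1/2}+\rho^{s/4})\le C .
$$
∎
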